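# Composite likelihood model selection: the bias term from a single expansion

Claude

*Autonomous unpublished manuscript*

## Summary

The composite likelihood information criterion of Varin & Vidoni rests on one theorem: the maximized composite loglikelihood estimates its predictive counterpart with first-order bias $-\operatorname{tr}(JH^{-1})$. We prove this by exchanging the observed sample with the future one. The bias becomes the mean of one loglikelihood ratio, and the only expansion needed is the linearization of the score at its root. The conditions are those of the original argument, made explicit: smoothness, root-$n$ consistency, a local law of large numbers for a nondegenerate Hessian and, for passing to expectations, a remainder whose mean vanishes. The last condition is tacit in the original, and an example shows that it cannot be omitted. For global maximizers, we derive it from quadratic identifiability and a moment condition.

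*Some key words:* AIC; bias correction; exchangeability; pseudolikelihood; Takeuchi's information criterion; uniform integrability.

## 1 Introduction

The criteria of Akaike (1973) and Takeuchi (1976) correct a maximized loglikelihood for its optimism as a measure of predictive fit. Varin & Vidoni (2003, 2005) extended the correction to composite likelihoods (Lindsay 1988), allowing dependent data and misspecified models. Their 2003 proof, like the textbook derivations (Claeskens & Hjort 2008, Konishi & Kitagawa 2008), passes through the pseudo-true parameter value. The fitted and the predictive loglikelihoods are each expanded there, and a third expansion, of the estimating equation, supplies the covariance of the estimator. In the shortest arrangement known to us, used for instance by Umezu, Shimizu, Masuda & Ninomiya (2015, §4), the first two expansions are subtracted so that their quadratic terms cancel. The estimating equation must still be treated separately. Integration of the remainders is usually taken for granted; Umezu et al. (2015, §5) and Yonekura, Beskos & Singh (2018) address it in particular classes of models.

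We show that the expansion of the estimating equation suffices by itself. Instead of evaluating one estimate on two samples, we evaluate two estimates on one sample. Exchanging observed and unobserved data is a familiar device in learning theory (Bousquet & Elisseeff 2002), and the bootstrap criteria of Cavanaugh & Shumway (1997) and Shibata (1997) also compare two estimates within one loglikelihood. These are the closest ideas we know. We are not aware of an earlier proof of the trace formula by this exchange.

Section 2 fixes the notation. Section 3 contains the theorem, its complete proof and a comparison with the original statement. Section 4 checks the conditions for a tripletwise likelihood, and Section 5 concludes. The Appendix gives two lemmas on the remainder, which the proof of the theorem does not use.

## 2 The bias of the maximized composite loglikelihood

Let $Y=(Y_1,\ldots,Y_n)$ have joint density $g$, and let $Z$ be an independent copy of $Y$. The components of $Y$ may be dependent. A working model $f(y;\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$, which need not contain $g$, gives the composite loglikelihood
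$$\ell(\theta;y)=\sum_{i\in I}w_i\log f(y\in\mathcal A_i;\theta),$$
where the $\mathcal A_i$ are marginal or conditional events and the $w_i$ are weights. We write $\hat\theta_Y$ and $\hat\theta_Z$ for the maximum composite likelihood estimates, obtained from the two samples by the same measurable rule. All expectations refer to the true law of $(Y,Z)$.

**Definition 1.** The *naive selection statistic* and its *target* are
$$\Psi(Y;f)=\ell(\hat\theta_Y;Y),\qquad \varphi(g,f)=E\{\ell(\hat\theta_Y;Z)\}.$$
The *bias* is $b=E\{\Psi(Y;f)\}-\varphi(g,f)$.

**Definition 2.** The *exchanged loglikelihood ratio* is
$$W=\ell(\hat\theta_Y;Y)-\ell(\hat\theta_Z;Y).$$

Thus $W$ is the fit lost on $Y$ by using the estimate from $Z$. It is nonnegative when $\hat\theta_Y$ is a global maximizer.

**Example** Let the working model treat the observations as independent $N(\theta,1)$, $\theta\in\mathbb R$. Then $W=n(\bar Y-\bar Z)^2/2$. Its mean, $n\operatorname{var}(\bar Y)$, is the variance of the score divided by minus the Hessian, whatever the true dependence. The proof below shows that the general case is locally the same. $\diamond$

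## 3 The first-order bias term

For the parameter value $\theta_*$ specified below, put
$$U_Y=\nabla\ell(\theta_*;Y),\qquad J=\operatorname{var}(U_Y),\qquad H=E\{\nabla^2\ell(\theta_*;Y)\},$$
and define $U_Z$ likewise. Throughout, the integrals defining $b$, $J$ and $H$ are taken to converge absolutely, and limits are as $n\to\infty$.

**Assumptions** The first three are those listed by Varin & Vidoni (2003).

A. The set $\Theta$ is compact, and each $\ell(\cdot\,;y)$ is twice continuously differentiable.

B. The estimator satisfies $\nabla\ell(\hat\theta_Y;Y)=0$, and $\theta_*$ is an interior point of $\Theta$ at which $E(U_Y)$ is zero or asymptotically negligible.

C. The sequence $n^{1/2}(\hat\theta_Y-\theta_*)$ is asymptotically normal.

D. We have $H^{-1}=O(n^{-1})$ and, for every $K>0$,
$$\sup_{|\theta-\theta_*|\le Kn^{-1/2}}\|\nabla^2\ell(\theta;Y)-H\|=o_p(n).$$

Assumption D makes precise the regularity used inside their proof. That proof inverts $H$, invokes their relation (6), namely $\nabla^2\ell(\theta_*;Y)=H+o_p(n)$, and replaces Hessians near $\theta_*$ by the Hessian at $\theta_*$. Of B and C, we shall need only
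$$\theta_*\in\operatorname{int}(\Theta),\qquad \hat\theta_Y-\theta_*=O_p(n^{-1/2}),\qquad \operatorname{pr}\{\nabla\ell(\hat\theta_Y;Y)=0\}\to1. \tag{1}$$

Finally, let
$$Q=-\tfrac12(U_Y-U_Z)^{\mathrm T}H^{-1}(U_Y-U_Z),\qquad R=W-Q.$$

**Theorem.** *Under A–D, or merely under A, D and (1), the first-order bias term of $\Psi(Y;f)$ is $-\operatorname{tr}(JH^{-1})$, in the sense that*
$$b=E(W),\qquad E(Q)=-\operatorname{tr}(JH^{-1}),\qquad W=Q+o_p(1).$$
*Hence*
$$E\{\Psi(Y;f)\}-\varphi(g,f)=-\operatorname{tr}(JH^{-1})+o(1) \tag{2}$$
*whenever the $o_p(1)$ remainder $R$ has mean tending to zero, in particular when it is uniformly integrable.*

*Proof.* The pairs $(Y,Z)$ and $(Z,Y)$ have the same law. Therefore $\varphi(g,f)=E\{\ell(\hat\theta_Z;Y)\}$, and $b=E(W)$. The vector $U_Y-U_Z$ has mean zero and variance $2J$, so $E(Q)=-\operatorname{tr}(JH^{-1})$.

By (1), the triangle with vertices $\theta_*,\hat\theta_Y,\hat\theta_Z$ has diameter $O_p(n^{-1/2})$ and lies in $\Theta$ with probability tending to one. By D, the Hessian is uniformly $H+o_p(n)$ on it. Expanding the score at its root thus gives, uniformly on the triangle,
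$$\nabla\ell(\theta;Y)=H(\theta-\hat\theta_Y)+o_p(n^{1/2}). \tag{3}$$
Put $\delta=\hat\theta_Z-\hat\theta_Y=O_p(n^{-1/2})$. Integrating (3) along the segment from $\hat\theta_Y$ to $\hat\theta_Z$ gives
$$W=-\tfrac12\delta^{\mathrm T}H\delta+o_p(1).$$
Evaluating (3) at $\theta_*$, and subtracting the same relation for $Z$, gives $U_Y-U_Z=H\delta+o_p(n^{1/2})$. Since $H^{-1}=O(n^{-1})$, we also have $Q=-\tfrac12\delta^{\mathrm T}H\delta+o_p(1)$. $\square$

The bias term is positive when $H$ is negative definite and $J\ne0$. For a global maximizer, the identity $b=E(W)$ says more. At every sample size $b\ge0$, with equality only if $\hat\theta_Z$ almost surely maximizes $\ell(\cdot\,;Y)$ too.

Formula (2) is the theorem of Varin & Vidoni (2003), whose $o(1)$ appears in their proof. They obtain it by giving each $o_p(1)$ remainder an expectation $o(1)$, and our proviso on $R$ asks for no more than this. To see why, insert their approximation $\hat\theta_Y-\theta_*\approx-H^{-1}U_Y$ into their two loglikelihood expansions, which become
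$$\begin{aligned}
\ell(\hat\theta_Y;Y)-\ell(\theta_*;Y)&=-\tfrac12U_Y^{\mathrm T}H^{-1}U_Y+r_1(Y),\\
\ell(\hat\theta_Y;Z)-\ell(\theta_*;Z)&=\tfrac12U_Y^{\mathrm T}H^{-1}U_Y-U_Z^{\mathrm T}H^{-1}U_Y+r_2(Y,Z).
\end{aligned}$$
Given B, their two lemmas amount to $E(r_1)\to0$ and $E(r_2)\to0$. Exchanging the samples in the second line and subtracting yields the exact identity
$$R=r_1(Y)-r_2(Z,Y).$$
Any conditions that make their two remainders negligible, in probability or in mean, therefore do the same for ours.

The proviso cannot be removed: A–D alone do not imply (2), even for a full likelihood and its global maximizer.

**Example (continued)** Write the working mean as $\sin\theta$, with $\Theta=[-\pi/2,\pi/2]$. Up to a term free of $\theta$,
$$\ell(\theta;Y)=n\bar Y\sin\theta-\tfrac n2\sin^2\theta.$$
At the maximum, $\sin\hat\theta_Y$ is $\bar Y$ truncated to $[-1,1]$, and the score $n(\bar Y-\sin\theta)\cos\theta$ always vanishes there.

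Let the true process be $Y_i=\varepsilon_i+2S\,1(i\le T)$. Here the $\varepsilon_i$ are standard normal, $S=\pm1$ with equal probabilities, and $T$ is a positive integer with $\operatorname{pr}(T\ge k)=1/k$, all independent. Since $T$ is finite, $n^{1/2}\bar Y$ and $n^{1/2}\hat\theta_Y$ are asymptotically standard normal. The second derivative of $\ell$ is $-n\bar Y\sin\theta-n\cos2\theta$. Hence A–D hold with $\theta_*=0$ and $H=-n$, and
$$-JH^{-1}=nE(\bar Y^2)=1+\frac4n\sum_{k=1}^n\frac{2k-1}{k}\le9.$$

As $E(\bar Z)=0$, we have $b=nE(\bar Y\sin\hat\theta_Y)$. The function $h(x)=\max(x^2-|x|,0)$ is nonnegative and convex, and $\bar Y$ has mean $2S$ given $S$ and $T\ge n$. Jensen's inequality now gives, for every $n$,
$$b+JH^{-1}=-nE\{h(\bar Y)\}\le-n\operatorname{pr}(T\ge n)\,h(2)=-2.$$
Thus (2) fails. $\diamond$

For global maximizers, Lemma 1 in the Appendix gives conditions on the loglikelihood that make $R$ uniformly integrable. Lemma 2 shows that uniform integrability of $R$ is also necessary for (2), provided that $|U_Y|^2/n$ is uniformly integrable.

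## 4 The tripletwise likelihood for a binary series

Varin & Vidoni analyse the Old Faithful eruptions with a composite loglikelihood of the form
$$\ell(\theta;Y)=\sum_kN_k\log p_k(\theta).$$
Here $k$ runs over the possible triplets of consecutive binary observations, $N_k$ counts their occurrences, and $p_k(\theta)$ is the working probability. We verify (2) for this form, with no proviso on the remainder, under the following conditions.

(i) The true series is stationary, with triplet probabilities $\pi_k$, and $E\{(N_k-EN_k)^4\}=O(n^2)$.

(ii) The set $\Theta$ is compact and convex, each $\log p_k$ is twice continuously differentiable on a neighbourhood of it, and $\hat\theta_Y$ maximizes $\ell(\cdot\,;Y)$ over $\Theta$.

(iii) The function $m_1=\sum_k\pi_k\log p_k$ has a unique maximizer $\theta_*$ in $\Theta$, which is interior, and $\nabla^2m_1(\theta_*)$ is nonsingular.

The expected loglikelihood is $m=(n-2)m_1$. Taylor's formula near $\theta_*$, and compactness away from it, give $m(\theta_*)-m(\theta)\ge cn|\theta-\theta_*|^2$ for some $c>0$ and all $n\ge3$.

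The first two derivatives of $\ell-m$ are bounded on $\Theta$ by a constant multiple of $M=\sum_k|N_k-EN_k|$. By (i), $M^2/n$ has bounded second moment and so is uniformly integrable. In particular $M=O_p(n^{1/2})$, which gives D because $\nabla^2m_1$ is continuous and $H=(n-2)\nabla^2m_1(\theta_*)$. All the hypotheses of Lemma 1 hold, and (2) follows.

## 5 Conclusions

After the exchange, the bias is the mean drop of one function from its stationary point. A single linearization then does all the work: its integral gives the drop, and its value at $\theta_*$ expresses that drop through the scores. The predictive loglikelihood is never expanded, and the sandwich covariance of the estimator is never computed. Neither asymptotic normality nor centring of the score is used. The two half-traces of the usual proof are replaced by the identity $\operatorname{var}(U_Y-U_Z)=2J$.

## A Appendix

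### Integrability of the remainder

In both lemmas, $\hat\theta_Y$ is assumed to maximize $\ell(\cdot\,;Y)$ over $\Theta$. We use Vitali's theorem: integrable random variables tending to zero in probability do so in $L^1$ if and only if they are uniformly integrable. The first proof begins with a standard perturbation bound (Bonnans & Shapiro 2000, §4.4), and the second follows the argument of Scheffé (1947).

**Lemma 1.** *Assume A and D, with $\theta_*$ interior. Suppose that $m(\theta)=E\{\ell(\theta;Y)\}$ is finite and that, for a constant $c>0$,*
$$m(\theta_*)-m(\theta)\ge cn|\theta-\theta_*|^2,\qquad\theta\in\Theta.$$
*Let $L_Y$ be the Lipschitz constant of $\ell(\cdot\,;Y)-m$ on $\Theta$. If $L_Y^2/n$ is uniformly integrable, then (1) holds, $R$ is uniformly integrable, and (2) follows.*

*Proof.* Since $\ell(\hat\theta_Y;Y)\ge\ell(\theta_*;Y)$,
$$cn|\hat\theta_Y-\theta_*|^2\le m(\theta_*)-m(\hat\theta_Y)\le L_Y|\hat\theta_Y-\theta_*|.$$
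Thus $|\hat\theta_Y-\theta_*|\le L_Y/(cn)=O_p(n^{-1/2})$. The maximizer is then interior with probability tending to one, which gives (1).

The function $\Delta=\ell(\cdot\,;Y)-\ell(\cdot\,;Z)$ has Lipschitz constant at most $L=L_Y+L_Z$, and $|\hat\theta_Y-\hat\theta_Z|\le L/(cn)$. Each estimate maximizes its own loglikelihood, so
$$0\le W\le\Delta(\hat\theta_Y)-\Delta(\hat\theta_Z)\le L^2/(cn).$$
Also $|U_Y-U_Z|=|\nabla\Delta(\theta_*)|\le L$, so $|Q|\le\tfrac12\|H^{-1}\|L^2$. Hence $|R|$ is at most a constant multiple of $(L_Y^2+L_Z^2)/n$, and the theorem applies. $\square$

**Lemma 2.** *Under the assumptions of the theorem, suppose that $|U_Y|^2/n$ is uniformly integrable. Then*
$$b+\operatorname{tr}(JH^{-1})=E|R|+o(1).$$
*Consequently, (2) holds if and only if $R$ is uniformly integrable.*

*Proof.* Since $W\ge0$, the negative part of $R$ satisfies
$$R^-\le|Q|\le\|H^{-1}\|\,(|U_Y|^2+|U_Z|^2).$$
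It is therefore uniformly integrable, and $E(R^-)\to0$ because $R=o_p(1)$. By the theorem, $b+\operatorname{tr}(JH^{-1})=E(R)=E|R|-2E(R^-)$. Vitali's theorem gives the last assertion. $\square$
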